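# How Many Covariates Can Hessian Weighting Support? Minimax Rates for Federated Treatment Coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract**

Federated estimators are often built from each data set's maximum likelihood estimate and Hessian. This paper determines what such summaries can deliver when the number of covariates $d$ grows. We consider a fixed number of data sets of size $n$ with unknown covariate distributions. The outcome model is logistic and correctly specified, with a shared treatment coefficient and dataset-specific covariate coefficients. Each data set reports its estimate and the exact derivatives of its log-likelihood there, through a fixed order $r\ge2$. For regular stratified designs with $d\le n^{1-\epsilon}$, the minimax error for the treatment coefficient is of order
$$n^{-1/2}+(d/n)^{\lceil r/2\rceil}.$$
The lower bound covers every function of the reports and holds even in randomized trials. In this setting, Hessian weighting is a rate-optimal use of its inputs, but no use of them is uniformly root-$n$ consistent once $d\gg n^{1/2}$. Third derivatives move the limit to $n^{3/4}$, and fourth derivatives do not move it further.

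**Keywords:** Causal Inference, Federated Learning, Incidental Parameters, Minimax Lower Bounds

## 1 Introduction

Institutions that cannot exchange patient records can often exchange regression output. Xiong et al. (2021) show that this is enough when the dimension is fixed: weighting local estimates by their Hessians reproduces the limiting distribution of the estimator on the combined data. In their study of alpha blockers, they favor a logistic model in which the databases share only the treatment coefficient.

Credible adjustment can require many covariates, for example a separate intercept and age slope for each hospital and year. The local estimates are then biased. However, the coordinating center receives about $d^2/2$ exact numbers from each data set, and a better aggregation rule might use them to remove the bias. We show that no rule can do so uniformly.

Three lines of work bear on this question. The first concerns the efficiency of summary statistics in fixed dimension (Lin and Zeng, 2010; Lin and Xi, 2011; Jonker et al., 2024; Khellaf et al., 2025). Montagnani et al. (2026) add third derivatives to the reports and find improved accuracy in simulations.

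The second concerns the bias of maximum likelihood with many parameters (Neyman and Scott, 1948; Portnoy, 1988; Sur and Candès, 2019). Corrections are available for stratified models (McCullagh and Tibshirani, 1990; Waterman and Lindsay, 1996; Sartori, 2003; Hahn and Newey, 2004; Dhaene and Sun, 2021) and for general estimating equations (Lin et al., 2024). The dimension barriers in that work apply to particular estimators.

The third provides lower bounds. Duchi et al. (2014) limit the number of bits transmitted, whereas our reports have unlimited precision. Liu and Ihler (2014) bound the loss of any function of local estimates, but in their fixed-dimensional setting the loss is of second order. Jenkinson Alvarez (2026) shows that finitely many derivatives cannot reproduce exact logistic fits after new data arrive, without giving a statistical rate.

Our main contribution is a lower bound on the rate of every estimator based on derivative reports of any fixed order. We know of no earlier bound of this kind, even for Hessians. We construct randomized trials whose treatment coefficients differ by order $(d/n)^{\lceil r/2\rceil}$ but whose reports cannot be reliably distinguished. We also give a matching estimator for stratified designs. It uses the classical idea of correcting the profile score, with an exact count of the derivatives that each correction needs.

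Section 2 sets out the model, and Section 3 defines the estimators. Section 4 states the results, and Section 5 describes the trials behind the lower bound. Section 6 concludes. The proofs are in Appendix A.

## 2 Model, Assumptions, and Preliminaries

This section defines the distributions we consider, the information available to the center, and Hessian weighting.

### 2.1 Model Setup

There are $D$ independent data sets, with $D$ fixed. Each has $n$ i.i.d. records $(X,W,Y)$, with binary treatment $W$ and binary outcome $Y$. Write $\sigma(t)=1/(1+e^{-t})$.

**Condition 1** (Shared Treatment Coefficient). *In data set $k$,*
$$\mathrm{pr}(Y=1\mid X,W)=\sigma(\tau W+X^\top\beta^{(k)}).$$
*The vector $\beta^{(k)}$ and the distribution of $(X,W)$ are unknown and may vary with $k$.*

This is the unrestricted outcome model of Xiong et al. (2021, Section 5.2.2). Under unconfoundedness, $\tau$ is the conditional causal log odds ratio.

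**Condition 2** (Stratified Design). *Each record has a stratum $S\in\{0,\dots,J\}$ and a vector $U$ of between one and $q$ covariates. The vector $X$ has one block per stratum, with $U$ in block $S$ and zeros elsewhere. The block layout is known.*

The dimension $d$ of $X$ therefore lies between $J+1$ and $q(J+1)$. Write $Z=(W,U)$.

**Assumption 1** (Regularity). *In every data set and stratum, $|U|$, $|\beta_s^{(k)}|$ and $|\tau|$ are at most $M$. Moreover, $\mathrm{pr}(S=s)\ge1/(MJ)$, and the eigenvalues of $\mathbb E[ZZ^\top\mid S=s]$ are at least $1/M$.*

**Assumption 2** (Dimension). *For a fixed $\epsilon\in(0,1)$, $1\le J\le n^{1-\epsilon}$.*

Fix $q\ge2$ and $M\ge20$. Let $\mathcal P_J$ be the class satisfying Conditions 1–2 and Assumption 1. Its subclass $\mathcal P_J^{\rm rct}$ consists of the following randomized trials:

- $W$ is a fair coin independent of $X$;
- $U=(1,x)$ with $|x|\le1$;
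- stratum $0$ has probability $1/2$, and every other stratum has probability $1/(2J)$.

### 2.2 Reports from a Single Data Set

Let $\ell_k$ be the log-likelihood of data set $k$. Its **report of order $r$** consists of the maximizer $(\hat\tau_k,\hat\beta^{(k)})$ and the full tensors $\nabla^2\ell_k,\dots,\nabla^r\ell_k$ at that point. If there is no unique maximizer, the report is a null symbol and the estimators we construct are set to zero. Throughout,
$$j=\lceil r/2\rceil,\qquad \kappa=J/n\asymp d/n .$$

### 2.3 Hessian Weighting

Unrestricted Hessian weighting maximizes the sum of the local quadratic approximations to the $\ell_k$, subject to a common $\tau$. Maximizing over each $\beta^{(k)}$ first gives
$$\hat\tau^{\rm fed}=\frac{\sum_k\hat I_k\hat\tau_k}{\sum_k\hat I_k},\qquad \hat I_k^{-1}=\big[(-\nabla^2\ell_k)^{-1}\big]_{\tau\tau}.\tag{1}$$
It uses reports of order two.

## 3 Federated Estimators

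We define correction terms for one stratum and then combine them across strata and data sets.

### 3.1 Correction Terms

For one stratum, let $\psi(t,b)=\sum_i\log(1+e^{tW_i+b^\top U_i})$, and put
$$H=\nabla_b^2\psi,\qquad v=(1,-H^{-1}\nabla_b\partial_t\psi).$$
We also use coordinates $(t,u)$, where $u=\nabla_b\psi(t,b)$. Differentiation in $u$ is $\partial_u=H^{-1}\nabla_b$. Differentiation in $t$ at fixed $u$ is $\mathcal D=v^\top\nabla$. Square brackets denote tensor contraction.

Let $L_i$ be the coefficient of $z^i$ in the formal series
$$\exp\Big(\sum_{p\ge2}\frac{z^{p-1}}{p!}\nabla_b^p\psi[\partial_u,\dots,\partial_u]\Big),$$
where each $\partial_u$ acts only on the function to which $L_i$ is applied. Define
$$\varphi_0=\partial_t\psi,\qquad\varphi_l=-\sum_{i=1}^lL_i\varphi_{l-i}.\tag{2}$$
An *expression of order $p$* is a polynomial in the entries of $H^{-1},\nabla^2\psi,\dots,\nabla^p\psi$.

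**Lemma 1.**

*(a) For $l+a\ge1$, $\mathcal D^a\varphi_l$ is an expression of order $2l+a+1$. Replacing $\psi$ by $c\psi$ multiplies it by $c^{1-l}$. Every derivative of $\psi$ in it has a $b$-index, except for an additive term $\partial_t^{a+1}\psi$ when $l=0$.*

*(b) For $l\ge1$, let $\Lambda_l=\nabla^{2l+1}\psi[v,H^{-1},\dots,H^{-1}]$, where each of the $l$ copies of $H^{-1}$ contracts two $b$-indices. Then*
$$\varphi_l=\frac{(-1/2)^l}{l!}\Lambda_l+\text{an expression of order }2l .$$

Each successive correction thus needs two more derivatives.

### 3.2 Corrected Hessian Weighting

For $r\ge3$, form the polynomial
$$F_k(\Delta)=\sum_{s=0}^J\ \sum_{1\le l+a\le j-1}\frac{\Delta^a}{a!}\,\mathcal D^a\varphi_l ,\tag{3}$$
where the terms for stratum $s$ are evaluated at $(\hat\tau_k,\hat\beta_s^{(k)})$. By Lemma 1(a), this uses derivatives of order at most $2j-1\le r$. Derivatives with a $b$-index appear in the report separately for each stratum. Pure $t$-derivatives enter (3) only through their sum over strata, which is also reported. The center can therefore compute $F_k$.

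Let $\hat\Delta_k$ be the smallest minimizer of $|F_k(\Delta)|$ over $|\Delta|\le1/\log n$. For $r=2$, set $\hat\Delta_k=0$. Define
$$\hat\tau^{\rm fed}_r=\frac{\sum_k\hat I_k(\hat\tau_k+\hat\Delta_k)}{\sum_k\hat I_k}.\tag{4}$$
For $r=2$, this is (1).

## 4 Asymptotic Results

We state the lower bound first and then show that it is attained. Constants may depend on $D,q,M,r$ and $\epsilon$.

### 4.1 A Lower Bound for All Aggregation Rules

**Theorem 1** (Limit of Derivative Reports). *Fix $r\ge2$ and $\alpha\in(0,1)$, and suppose Assumption 2 holds. There is $c>0$ such that, for all large $n$, every measurable function $T$ of the $D$ reports of order $r$ satisfies*
$$\sup_{P\in\mathcal P_J^{\rm rct}}P\Big(|T-\tau|\ge c\big(n^{-1/2}+\kappa^{\lceil r/2\rceil}\big)\Big)\ge1-\alpha .$$

Taking $T$ to be a midpoint gives the same worst-case lower bound on the length of uniformly valid confidence intervals. The true inverse propensity weights are constant in these trials. The theorem therefore also covers the estimates and Hessians of inverse propensity-weighted maximum likelihood with known propensity scores.

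**Remark 1.** The bound does not rely on poor conditioning. Recode blocks $1,\dots,J$ of $X$ using $\sqrt J$ times the orthogonal discrete cosine matrix, whose entries are at most $\sqrt{2/J}$ in magnitude. The covariates then have uniformly bounded entries, and the information matrix has a uniformly bounded condition number. A known linear recoding does not change the information in a report.

### 4.2 Matching Upper Bounds

**Theorem 2** (Corrected Hessian Weighting). *Fix $r\ge2$ and suppose Assumption 2 holds. Uniformly over $\mathcal P_J$,*
$$\hat\tau_r^{\rm fed}-\tau=O_p\big(n^{-1/2}+\kappa^{\lceil r/2\rceil}\big).$$
*If also $\kappa^{\lceil r/2\rceil}=o(n^{-1/2})$, then $(\sum_k\hat I_k)^{1/2}(\hat\tau_r^{\rm fed}-\tau)\xrightarrow{d}\mathcal N(0,1)$.*

Table 1 combines the two theorems.

**Table 1: Minimax Rates over $\mathcal P_J$ under Assumption 2**

| Order of report | Minimax error | Root-$n$ rate possible exactly when |
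|---|---|---|
| $2$ | $n^{-1/2}+d/n$ | $d=O(n^{1/2})$ |
| $3$ or $4$ | $n^{-1/2}+(d/n)^2$ | $d=O(n^{3/4})$ |
| $2j-1$ or $2j$, for $j\ge2$ | $n^{-1/2}+(d/n)^j$ | $d=O(n^{1-1/(2j)})$ |

**Remark 2.** The loss comes from the choice of summary. Each data set could compute its own correction with $j>1/(2\epsilon)$ and send only $\hat\tau_k+\hat\Delta_k$ and $\hat I_k$. By Theorem 2, these two numbers give root-$n$ confidence intervals throughout Assumption 2.

For $r=2$, the upper bound does not require strata.

**Proposition 1** (General Designs). *Suppose Condition 1 holds with at most $d$ covariates, where $d\log n=o(n)$. Condition on the vectors $\tilde Z_i=(W_i,X_i)$. In each data set, let $\eta_i$ be the true linear predictors, and suppose $A=\sum_i\sigma'(\eta_i)\tilde Z_i\tilde Z_i^\top$ is invertible. Suppose that, for a constant $M'$ and all $i$,*
$$|\eta_i|\le M',\qquad\tilde Z_i^\top A^{-1}\tilde Z_i\le M'd/n,\qquad|(A^{-1}\tilde Z_i)_\tau|\le M'/n .$$
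*Then $\hat\tau^{\rm fed}-\tau=O_p(n^{-1/2}+d/n)$.*

Block inversion shows that samples from $\mathcal P_J$ meet these conditions with probability tending to one. Under Assumption 2, Hessian weighting therefore remains a rate-optimal use of order-two reports when these general designs are added to the class.

## 5 Trials That the Reports Cannot Separate

This section gives the construction for Theorem 1. It suffices to treat reports of order $2j$.

### 5.1 A Family for One Stratum

Let $U=(1,x)$, let $W$ be an independent fair coin, and let the coefficients be $(\tau,\beta)$. Define
$$\mu_{wpl}=\mathbb E\big[\mathbf 1\{W=w\}\,\sigma^{(p-1)}(\tau w+\beta^\top U)\,x^l\big]\tag{5}$$
for $w\in\{0,1\}$, $2\le p\le2j+1$ and $0\le l\le p$. The moments with a given $p$ determine the expected log-likelihood derivatives of order $p$.

Collect $\beta$ and the moments with $p\le2j$ in a vector $\xi$. The *reference model* has $\tau=1$, $\beta=(0,1)$ and $x$ uniform on $[-1,1]$. Let $\xi^*$ be its value of $\xi$, and let $\mathcal B(a)$ be the closed ball of radius $a$ about $\xi^*$.

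**Lemma 2.** *For every small enough $\rho>0$, there are densities $f_{\xi,\tau,\theta}\ge1/4$ for $x$ on $[-1,1]$ with the following properties. They are jointly smooth in $x$, $\xi\in\mathcal B(3\rho)$, $|\tau-1|\le\rho$ and $\theta\in[0,\rho]$, and:*

*(a) the moments with $p\le2j$ are those listed in $\xi$;*

*(b) the moments with $p=2j+1$ have their reference values, except that $\mu_{1,2j+1,0}$ is raised by $\theta$ and $\mu_{0,2j+1,0}$ is lowered by $\theta$;*

*(c) $(W,Y)$ has its reference distribution.*

We give each stratum its own random $\xi_s$ and a common $\theta$. The resulting trials belong to $\mathcal P_J^{\rm rct}$. By Lemma 1(b), changing $\theta$ changes the $j$th bias correction.

### 5.2 Hiding the Remaining Moment

Matching expected derivatives is not enough. The sampling noise in a report also depends on $\theta$, and the center observes that noise in many strata. We choose the prior on $\xi_s$ to cancel this dependence.

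**Lemma 3.** *Fix an integer $L\ge2$, and let $\pi_0$ be the density proportional to $(\rho^2-|\xi-\xi^*|^2)_+^{L+3}$. Let $\Phi$ be a random map on $\mathcal B(3\rho)$ with $\|\Phi-\mathrm{id}\|_{C^{L+4}}\le\delta$ surely. For small $\delta$, there is a density $\pi$ supported in $\mathcal B(2\rho)$ with $\|\pi-\pi_0\|_{C^2}=O(\delta)$ and the following property. If $\xi\sim\pi$ is independent of $\Phi$, then the law of $\Phi(\xi)$ is within $O(\delta^{L/2})$ of $\pi_0$ in total variation.*

The proof applies to densities the series that underlies iterated bootstrap bias correction (Hall and Martin, 1988; Koltchinskii, 2022). We combine it with the standard method of comparing mixtures (Tsybakov, 2009).

**Proposition 2.** *Suppose $n^{1/2}\le J\le n^{1-\epsilon}$ and $n$ is large. For each $\theta\in[0,\rho]$, there are a coefficient $\tau_\theta$ and a prior on $(\xi_0,\dots,\xi_J)$ with the following properties. Write $P_\theta$ for the resulting marginal law of one report of order $2j$.*

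*(a) $|\tau_\theta-\tau_{\theta'}|\ge c\,(|\theta-\theta'|-o(1))\,\kappa^j$.*

*(b) For each $\gamma>0$, there are a constant $C_\gamma$ and probability measures $Q_n$, none depending on $\theta$, such that $P_\theta(E)\le C_\gamma Q_n(E)+\gamma$ for all events $E$ and all large $n$.*

## 6 Conclusion

For regular stratified logistic models that share only the treatment coefficient, reports of order $r$ have minimax error $n^{-1/2}+(d/n)^{\lceil r/2\rceil}$ when $d\le n^{1-\epsilon}$. Improving the rate of Hessian weighting therefore requires changing what the data sets send.

The lower bound is a worst case over covariate distributions. It does not cover models in which all coefficients are shared, or reports with further statistics such as stratum counts or score outer products. For $r\ge3$, we prove the matching upper bound only for stratified designs.

## Appendix A Proofs

The positive constants $c$ and $C$ may change between lines. We write $\varepsilon_i=Y_i-\mathbb E[Y_i\mid X_i,W_i]$.

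### A.1 Proof of Lemma 1

We have $\partial_u\varphi_0=H^{-1}\nabla_b\partial_t\psi$ and
$$I:=\mathcal D\varphi_0=\partial_t^2\psi-(\nabla_b\partial_t\psi)^\top H^{-1}\nabla_b\partial_t\psi=\nabla^2\psi[v,v].$$
Both have order two. Each further application of $\partial_u$ or $\mathcal D$ raises the order by at most one. For $i\ge1$, the terms of $L_i$ apply between $2$ and $2i$ derivatives and have coefficients of order at most $i+1$. Induction in (2) gives the stated orders.

Replacing $\psi$ by $c\psi$ multiplies $\partial_u$ by $c^{-1}$ and $L_i$ by $c^{-i}$, and leaves $\mathcal D$ unchanged. This gives the scaling. The coefficients of $\partial_u$, $\mathcal D-\partial_t$ and $L_i$ involve only derivatives with a $b$-index, and each of these operators differentiates in $b$. This proves the rest of (a).

For (b), the part of $L_i$ with $2i$ derivatives is $(H[\partial_u,\partial_u]/2)^i/i!$. Direct differentiation gives
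$$\partial_u^2\varphi_0=\nabla^3\psi[v,H^{-1}\,\cdot\,,H^{-1}\,\cdot\,].$$
From then on, a derivative raises the highest order only if it falls on the highest tensor. Write $\Lambda_0=\varphi_0$. For $i\ge1$, it follows that $L_i\Lambda_l=\Lambda_{l+i}/(2^ii!)$, up to an expression of order $2(l+i)$.

The coefficient $c_l$ of $\Lambda_l$ in $\varphi_l$ therefore satisfies $c_0=1$ and $\sum_{i=0}^lc_{l-i}/(2^ii!)=0$ for $l\ge1$. Thus $\sum_lc_lz^l=e^{-z/2}$. ∎

### A.2 Expansions for One Stratum

Fix a stratum's design and a normalizer $m$. Suppose it has at most $2m$ records, that $|U_i|,|\beta|,|\tau|\le C$, and that the eigenvalues of $m^{-1}\sum_iZ_iZ_i^\top$ are at least $c$. From now on, divide $\psi$ by $m$. Put
$$\bar w=m^{-1}\sum_iW_iY_i,\qquad\bar u=m^{-1}\sum_iU_iY_i,\qquad u_0=\mathbb E\bar u=\nabla_b\psi(\tau,\beta).$$

By the inverse function theorem, the coordinates $(t,u)$ are valid for $|t-\tau|,|u-u_0|\le\rho_0$, where $\rho_0>0$ is a constant. On this set, each $\varphi_l$ has bounded derivatives and $I\ge c$. The event $B=\{|\bar u-u_0|\le\rho_0\}$ fails with probability at most $Ce^{-cm}$, by Hoeffding's inequality. On $B$, define
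$$g(t)=\bar w-\varphi_0(t,\bar u),\qquad g^*(t)=\bar w-\sum_{l<j}m^{-l}\varphi_l(t,\bar u).$$
The function $g$ is the stratum's profile score divided by $m$.

**Lemma 4.** *With $v$ evaluated at $(\tau,\beta)$,*
$$\mathbb E[g^*(\tau)\mathbf 1_B]=m^{-j}\varphi_j(\tau,u_0)+O(m^{-j-1}),\tag{6}$$
$$\mathbb E\Big(g^*(\tau)\mathbf 1_B-m^{-1}\sum_i(v^\top Z_i)\varepsilon_i\Big)^2=O(m^{-2}).\tag{7}$$
*On $B$, for $p\in\{j-1,j\}$ and $\Delta=\tau-t$ with $|\Delta|\le\rho_0$,*
$$g(t)-g^*(\tau)=\sum_{\substack{l<j\\1\le l+a\le p}}\frac{m^{-l}\Delta^a}{a!}\mathcal D^a\varphi_l(t,\bar u)+O\big((|\Delta|+m^{-1})^{p+1}\big).\tag{8}$$

*Proof.* The $p$th cumulant of $\bar u$ is $m^{1-p}\nabla_b^p\psi(\tau,\beta)$. Expand a smooth function $f$ about $u_0$ through degree $2j+1$. The expected remainder is at most $C\,\mathbb E|\bar u-u_0|^{2j+2}=O(m^{-j-1})$. Expressing the central moments through cumulants gives
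$$\mathbb E[f(\bar u)\mathbf 1_B]=\sum_{i=0}^jm^{-i}L_if(u_0)+O(m^{-j-1}).$$
Apply this to each $\varphi_l$ with $l<j$. By (2), the expectation of $\mathbf 1_B\sum_{l<j}m^{-l}\varphi_l(\tau,\bar u)$ equals $\varphi_0-m^{-j}\varphi_j+O(m^{-j-1})$, evaluated at $(\tau,u_0)$. Since $\mathbb E\bar w=\varphi_0(\tau,u_0)$, this proves (6).

On $B$, a first-order expansion shows that the difference in (7) is $O(|\bar u-u_0|^2+m^{-1})$. Off $B$, it is bounded. This proves (7). For (8), expand each $\varphi_l(\cdot,\bar u)$ about $t$ through degree $p-l$. ∎

### A.3 Proof of Lemma 2

Consider the following functions of $x\in[-1,1]$: the constant $1$, the two functions $\sigma(\tau w+\beta^\top U)$, and the functions $\sigma^{(p-1)}(\tau w+\beta^\top U)x^l$ from (5). We claim that they are linearly independent at the reference coefficients.

A linear relation would have the form
$$c+\sum_{w=0}^1\sum_{p\ge1}R_{wp}(x)\,\sigma^{(p-1)}(x+w)=0$$
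with polynomials $R_{wp}$, and would extend meromorphically to $\mathbb C$. The function $\sigma(x+w)$ has infinitely many simple poles, all with real part $-w$. If some $R_{wp}$ is nonzero, take the largest such $p$ for that $w$, and a pole where $R_{wp}$ does not vanish. The resulting pole of order $p$ cannot cancel. Hence every $R_{wp}$ is zero, and so is $c$.

The Gram matrix of these functions is therefore invertible near the reference coefficients. Their span contains a unique $f$ with any prescribed inner products against them, and $f$ depends smoothly on those values and on $(\tau,\beta)$. Prescribe $\int f=1$ and the values required by (a)–(c). At the reference point $f=1/2$, so $f\ge1/4$ nearby. ∎

### A.4 Proof of Lemma 3

For $f$ supported in $\mathcal B(2\rho)$, define
$$\mathcal Kf=\mathbb E\big[(f\circ\Phi^{-1})\,|\det\nabla\Phi^{-1}|\big].$$
This operator sends the density of $\xi$ to that of $\Phi(\xi)$. It preserves integrals and enlarges supports by at most $\delta$. The inverse $\Phi^{-1}$ is within $O(\delta)$ of the identity in $C^{L+4}$. The chain rule and mean value theorem therefore give
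$$\|(1-\mathcal K)f\|_{C^i}\le C\delta\|f\|_{C^{i+1}},\qquad i\le L+1 .$$
Since $\pi_0\in C^{L+2}$, we obtain $\|(1-\mathcal K)^i\pi_0\|_{C^2}=O(\delta^i)$ for $i\le L$. Set
$$\tilde\pi=\sum_{i=0}^{L-1}(1-\mathcal K)^i\pi_0 .$$
Then $\int\tilde\pi=1$ and $\|\tilde\pi-\pi_0\|_{C^2}=O(\delta)$. Moreover, $\mathcal K\tilde\pi=\pi_0-(1-\mathcal K)^L\pi_0$.

It remains to ensure positivity. The function $\tilde\pi$ is a fixed linear combination of the $\mathcal K^i\pi_0$, with coefficients summing to one. On $\mathcal B(\rho-\sqrt\delta)$, moving a distance $O(\delta)$ changes $\pi_0$ by a factor $1+O(\sqrt\delta)$. Each $\mathcal K^i\pi_0$ therefore equals $(1+O(\sqrt\delta))\pi_0$ there, so $\tilde\pi>0$ there. Elsewhere $|\tilde\pi|=O(\delta^{(L+3)/2})$, and $\tilde\pi$ vanishes outside $\mathcal B(3\rho/2)$.

Fix a smooth density $\pi_1$ supported in $\mathcal B(2\rho)$ and positive on $\mathcal B(3\rho/2)$. For small $\delta$,
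$$\pi=\frac{\tilde\pi+\delta^{L/2}\pi_1}{1+\delta^{L/2}}\tag{9}$$
is nonnegative and has the required properties. ∎

### A.5 Proof of Proposition 2

Let $m_0=n/2$, and let $m_s=m=n/(2J)$ for $s\ge1$. Then $n^\epsilon/2\le m\le\sqrt n/2$. Fix an integer $L>\max(6j,6/\epsilon)$. All bounds below are uniform in $\theta$.

**Step 1: Represent the sample by noise that does not depend on the parameters.** Let $N_s$ be the stratum sizes. We work with independent Poisson variables $N_1,\dots,N_J$ of mean $m$, and set $N_0=(n-\sum_{s\ge1}N_s)_+$.

The true multinomial law is at most a constant times this law. Indeed, when $\sum_{s\ge1}N_s=k\le n$, their ratio is
$$\frac{\mathrm{pr}(\mathrm{Poisson}(n/2)=n-k)}{\mathrm{pr}(\mathrm{Poisson}(n)=n)}\le C\tag{10}$$
by Stirling's formula.

Generate each record by first drawing $(W,Y)$ and an independent uniform variable. Then obtain $x$ from its conditional quantile function given $(W,Y)$. Let $\omega$ collect the stratum sizes and these initial draws. By Lemma 2(c), its law does not depend on $(\xi,\tau,\theta)$. The conditional densities of $x$ are smooth and bounded below. For fixed $\omega$, each $x_i$ is thus a smooth function of the parameters with uniformly bounded derivatives.

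**Step 2: Express the report through maps close to the identity.** In stratum $s$, consider three kinds of sums, each divided by $m_s$: the count, the score at $(t,b)$, and the sample versions of (5) at $(t,b)$. View them as functions of $(\xi,\tau,\theta,t,b)$ on a fixed compact neighborhood of the reference point. Let $e_s$ be their $C^{L+5}$ distance from their population values.

Apply Rosenthal's moment inequality to each derivative, and then Sobolev embedding. This gives $\mathbb Ee_s^p=O(m^{-p/2})$ for $s\ge1$ and every fixed $p$. It also gives $e_0=O_p(n^{-1/2})$, because $N_0=n/2+O_p(\sqrt n)$.

Call a stratum *good* if $e_s\le m^{-1/3}$. This event depends only on $\omega$. For $s\ge1$, it fails with probability $O(m^{-A})$ for every $A$. All strata are therefore good with probability tending to one.

Hold the fitted treatment coefficient at $t$ and maximize over $b$. Let $\Phi_s(\xi;\tau,t)$ list the maximizer and the sample moments with $p\le2j$ at that fit. Let $g_s(\xi;\tau,t)$ be the normalized profile score. Denote their population versions by $\Phi_\infty$ and $g_\infty$. For small fixed $\rho$, the implicit function theorem gives, in good strata,
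$$\|\Phi_s-\Phi_\infty\|_{C^{L+4}}+\|g_s-g_\infty\|_{C^{L+4}}\le Ce_s .\tag{11}$$

Correct specification gives $\Phi_\infty(\xi;\tau,\tau)=\xi$ and $g_\infty(\xi;\tau,\tau)=0$. At $t=\tau$, it follows that $\nabla_\xi g_\infty=0$ and $\partial_\tau g_\infty=-\partial_tg_\infty=I\ge c$. Thus, for $\tau,t=1+O(1/m)$, good strata satisfy
$$\|\Phi_s(\cdot;\tau,t)-\mathrm{id}\|_{C^{L+4}}+|\nabla_\xi g_s|\le Cm^{-1/3},\qquad\partial_\tau g_s,\ -\partial_tg_s\in[c,C].\tag{12}$$

Write $\Xi=(\xi_0,\dots,\xi_J)$, $\Phi=(\Phi_0,\dots,\Phi_J)$ and $G=\sum_s(m_s/n)g_s$. By strict concavity, a zero of $G(\Xi;\tau,\cdot)$ is the maximum likelihood estimate $\hat\tau$. The report is a fixed function of
$$(\hat\Xi,\hat\tau),\qquad\hat\Xi=\Phi(\Xi;\tau,\hat\tau).$$
It suffices to prove (b) for this pair.

**Step 3: Choose the priors.** Let $\tau=1+\Delta$ with $|\Delta|\le C_0/m$, where $C_0$ is chosen in Step 4. Apply Lemma 3 to $\Phi_1(\cdot;\tau,1)$, conditional on goodness, with $\delta=Cm^{-1/3}$. Draw $\xi_1,\dots,\xi_J$ independently from the resulting density $\pi_{\tau,\theta}$. By (9), this density is continuous in $\tau$.

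For stratum $0$, let $\xi^\circ=\xi^*+O(1/m)$ solve $\Phi_\infty(\xi^\circ;\tau,1)=\xi^*$. Put $h=J^{-1/2}$. Independently draw $\xi_0=\xi^\circ+h(\xi'-\xi^*)$, where $\xi'\sim\pi_0$. Let $\pi_0^h$ be the law of $\xi^*+h(\xi'-\xi^*)$.

By (11) and (12), the map
$$z\mapsto h^{-1}\big(\Phi_0(\xi^\circ+hz;\tau,1)-\xi^*\big)$$
converges in probability to the identity in $C^1$ on $|z|\le\rho$. Here we use $n^{-1/2}/h\to0$. Given $\omega$, the law of $\Phi_0(\xi_0;\tau,1)$ is consequently within $o_p(1)$ of $\pi_0^h$ in total variation.

The other strata are independent. Their total variation errors from Lemma 3 sum to $O(Jm^{-L/6})=o(1)$. Hence, conditional on all strata being good,
$$\big\|\mathrm{Law}\big(\Phi(\Xi;\tau,1)\big)-\Pi\big\|_{\rm TV}\to0,\qquad\Pi=\pi_0^h\otimes\pi_0^{\otimes J}.\tag{13}$$
The law $\Pi$ depends on neither $\tau$ nor $\theta$.

**Step 4: Choose $\tau_\theta$ and prove (a).** Define the continuous function
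$$\Gamma_\theta(\tau)=g_\infty(\xi^\circ;\tau,1)+\mathbb E[g_1(\xi_1;\tau,1)\mid\text{stratum 1 is good}].$$
The population profile score vanishes at $t=\tau$. Expanding it about $t=1$ gives
$$g_\infty(\xi^\circ;\tau,1)=\sum_{a=1}^j\frac{\Delta^a}{a!}(\mathcal D^a\varphi_0)(\xi^*)+O(m^{-j-1}).$$
These expressions have order at most $j+1\le2j$, so they are determined by $\xi^*$.

For the second term of $\Gamma_\theta$, use (8) with $t=1$ and $p=j$. Every expression in that sum has order $2l+a+1\le l+j+1\le2j$. The sum is therefore a bounded function of $\Phi_1(\xi_1;\tau,1)$ and $\Delta$. By Lemma 3, its mean equals its integral against $\pi_0$, up to $O(m^{-L/6})=o(m^{-j})$.

Next apply (6), conditional on $\xi_1$ and the design. Goodness implies both the design conditions of Lemma 4 and the event $B$. It fails with probability $O(m^{-A})$ for every $A$, so conditioning on it has a negligible effect. The sample moments converge to their population values, and $\pi_{\tau,\theta}\to\pi_0$. Therefore
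$$\mathbb E[g_1^*(\tau)\mid\text{stratum 1 is good}]=m^{-j}\big(\chi(\theta)+o(1)\big),\qquad\chi(\theta)=\int\varphi_j(\xi,\theta)\,\pi_0(\xi)\,d\xi ,$$
where $\varphi_j(\xi,\theta)$ is evaluated at the population moments.

At those moments,
$$\Lambda_j=\mathbb E\big[\sigma^{(2j)}(\tau W+\beta^\top U)\,(v^\top Z)\,(U^\top H^{-1}U)^j\big],$$
and $v$ and $H$ depend only on $\xi$. As a polynomial in $x$, the product $(v^\top Z)(U^\top H^{-1}U)^j$ has a constant term that increases by $((H^{-1})_{11})^j$ when $W$ goes from $0$ to $1$. By Lemma 2(b), $\Lambda_j$ is affine in $\theta$ with this positive slope. Lemma 1(b) now shows that $\chi$ is affine with nonzero slope.

Combining these calculations gives
$$\Gamma_\theta(1+\Delta)=V_m(\Delta)+m^{-j}\big(\chi(\theta)+o(1)\big).\tag{14}$$
The polynomial $V_m$ has bounded coefficients and does not depend on $\theta$. It satisfies $V_m(\Delta)=I_*\Delta+O(m^{-1}+\Delta^2)$ with $I_*>0$, and this last implicit constant does not depend on $C_0$.

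For a large fixed $C_0$, (14) therefore changes sign between $\Delta=-C_0/m$ and $\Delta=C_0/m$. Let $\tau_\theta$ be a zero of $\Gamma_\theta$. Subtract (14) at two such zeros and use the Lipschitz bound on $V_m$. This proves (a).

From now on, use the prior from Step 3 at $\tau=\tau_\theta$.

**Step 5: Locate the fitted coefficient.** Conditional on goodness, the $g_s(\xi_s;\tau_\theta,1)$ for $s\ge1$ are i.i.d. By (7) and (8), their variance is $O(1/m)$. Their average is thus within $O_p(n^{-1/2})$ of its mean.

For stratum $0$, (11) and the bound $\nabla_\xi g_\infty=O(1/m)$ give
$$g_0(\xi_0;\tau_\theta,1)=g_\infty(\xi^\circ;\tau_\theta,1)+O_p(n^{-1/2})+O(h/m).$$
Since $h/m=o(n^{-1/2})$ and $\Gamma_\theta(\tau_\theta)=0$, we obtain
$$G(\Xi;\tau_\theta,1)=O_p(n^{-1/2}).\tag{15}$$

Introduce an auxiliary law $P'_\theta$. It has the same prior on $\Xi$ and the Poisson sizes of Step 1, but draws $\tau$ independently and uniformly from $[\tau_\theta-n^{-1/2},\tau_\theta+n^{-1/2}]$. By (12) and (15), $\hat\tau=1+O_p(n^{-1/2})$ under $P'_\theta$.

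Given $\Xi$, the density of a record within its stratum is smooth in $\tau$ and bounded below. Moving $\tau$ by at most $n^{-1/2}$ therefore gives chi-squared divergence $O(1/n)$ for one record and $O(1)$ for $n$ records. Cauchy–Schwarz and (10) yield
$$P_\theta(E)\le C\,P'_\theta(E)^{1/2}.\tag{16}$$

**Step 6: Pass from $t=1$ to $t=\hat\tau$ and prove (b).** Fix $R\ge1$ and an $\omega$ for which all strata are good. Let $\mathcal R$ be the rectangle $|\tau-\tau_\theta|\le n^{-1/2}$, $|t-1|\le Rn^{-1/2}$. Let $\lambda_{\tau,t}=\prod_s\lambda_s$ be the density of $\Phi(\Xi;\tau,t)$ given $\omega$.

A nonnegative $C^2$ function on Euclidean space satisfies $|\nabla f|^2\le2\|\nabla^2f\|_\infty f$. Apply this to the priors and change variables. For $s\ge1$, the Fisher information of $\lambda_s$ in $(\tau,t)$ and the norm $\|\partial_\tau\partial_t\lambda_s\|_1$ are both $O(1)$. For $s=0$, both are $O(h^{-2})=O(J)$.

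The scores of the factors are independent and centered. The product rule and Cauchy–Schwarz therefore give
$$\|\partial_\tau\lambda\|_1+\|\partial_t\lambda\|_1=O(\sqrt J),\qquad\|\partial_\tau\partial_t\lambda\|_1=O(J).$$
Write $\lambda_{\tau,t}-\lambda_{\tau_\theta,1}$ as two integrals along the axes through $(\tau_\theta,1)$, plus a double integral of the mixed derivative. It follows that
$$\int\sup_{\mathcal R}|\lambda_{\tau,t}(z)-\lambda_{\tau_\theta,1}(z)|\,dz\le CR\big(\sqrt{J/n}+J/n\big)\to0 .\tag{17}$$

Now consider the map $(\Xi,\tau)\mapsto(\hat\Xi,\hat\tau)$ on the set where $|\hat\tau-1|<Rn^{-1/2}$. Put
$$\tilde G(z;\tau,t)=G\big(\Phi^{-1}(z;\tau,t);\tau,t\big).$$
The inverse acts separately on each stratum, and the weights $m_s/n$ sum to one. Hence (12) gives
$$\partial_\tau\tilde G=\partial_\tau G-\nabla_\Xi G\,(\nabla_\Xi\Phi)^{-1}\partial_\tau\Phi=\partial_\tau G+O(m^{-1/3})\ge c .$$
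An image point $(z,t)$ thus determines $\tau$ through $\tilde G(z;\tau,t)=0$, and then determines $\Xi$. The map is injective.

Implicit differentiation of $G=0$ and block elimination show that its Jacobian determinant is
$$\det(\nabla_\Xi\Phi)\,\frac{\partial_\tau\tilde G}{-\partial_tG}\ge c\det(\nabla_\Xi\Phi).$$
Under $P'_\theta$ and given $\omega$, the density of $(\hat\Xi,\hat\tau)$ on $|t-1|<Rn^{-1/2}$ is therefore at most $C\sqrt n\,\sup_{\mathcal R}\lambda_{\tau,t}(z)$.

Let $Q_n$ be the product of $\Pi$ and the uniform law on $|t-1|\le Rn^{-1/2}$. Average over $\omega$ and use (13) and (17). Uniformly in $E$,
$$P'_\theta(E)\le CR\,Q_n(E)+P'_\theta\big(|\hat\tau-1|\ge Rn^{-1/2}\big)+o(1).$$
By Step 5, a large fixed $R$ makes the middle term arbitrarily small. Combine this with (16) and the inequality $\sqrt y\le a+y/a$, with $a>0$ small. This proves (b). ∎

### A.6 Proof of Theorem 1

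First suppose $\kappa^j\ge n^{-1/2}$, so that $J\ge n^{1/2}$. Give all $D$ data sets the same $\theta$ and $\tau_\theta$, and draw their other parameters independently from the prior of Proposition 2.

Take $\gamma=\alpha/(2D)$. Part (b) says that the positive part of $P_\theta-C_\gamma Q_n$ has mass at most $\gamma$. Consequently,
$$P_\theta^{\otimes D}(E)\le C_\gamma^DQ_n^{\otimes D}(E)+\alpha/2 .$$

Choose $K\ge2C_\gamma^D/\alpha$ equally spaced values of $\theta$. By part (a), for a small enough $c$ the $K$ events $E_\theta=\{|T-\tau_\theta|<c\kappa^j\}$ are disjoint. One has $Q_n^{\otimes D}$-probability at most $1/K$, and hence $P_\theta^{\otimes D}$-probability at most $\alpha$. The prior is supported on $\mathcal P_J^{\rm rct}$, which proves the claim in this case.

If $\kappa^j<n^{-1/2}$, use the reference covariate law and $\beta$ in every stratum. Take $\tau_i=1+i/(K\sqrt n)$ for $i=1,\dots,K$, and let $Q$ be the law of all the data at $\tau=1$. The chi-squared divergences from $Q$ are bounded independently of $K$, so $P_{\tau_i}(E)\le CQ(E)^{1/2}$. The same argument with disjoint events gives the bound $cn^{-1/2}$. ∎

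### A.7 Proof of Theorem 2

Fix a data set, and let $m_s=n\,\mathrm{pr}(S=s)\ge1/(M\kappa)\ge n^\epsilon/M$. By Bernstein's inequality and a union bound, all strata meet the design conditions of Lemma 4 with probability tending to one. Condition on such a design. The strata are then independent, and all their events $B$ hold with probability tending to one.

Average $g_s$, $g_s^*$ and $I_s(\tau,u_{0s})$ with weights $m_s/n$, and call the results $G$, $G^*$ and $\bar I$. By (6) and (7),
$$G^*(\tau)=\zeta+O_p\big(\kappa^j+\sqrt J/n\big),\qquad\zeta=n^{-1}\sum_i(v_{S_i}^\top Z_i)\varepsilon_i .$$
The variance of $\zeta$ is $\bar I/n$, and $\bar I\in[c,C]$. The case $j=1$ gives the corresponding expansion of $G(\tau)$.

Since $G'\le-c$ near $\tau$, the maximum likelihood estimate exists with probability tending to one, and $\hat\tau-\tau=O_p(n^{-1/2}+\kappa)$. Smoothness gives $-G'(t)=\bar I+o_p(1)$ between $\tau$ and $\hat\tau$. In particular, $\hat I/n=-G'(\hat\tau)=\bar I+o_p(1)$.

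Suppose $j\ge2$. By the scaling in Lemma 1(a), $F/n$ is the weighted average of the polynomials in (8) with $p=j-1$ and $t=\hat\tau$. Hence $F(0)/n=O_p(\kappa)$, and $F'/n=\bar I+o_p(1)$ uniformly on $|\Delta|\le1/\log n$. With probability tending to one, $\hat\Delta$ is therefore a zero of $F$. Since $G(\hat\tau)=0$, (8) also gives
$$F(\tau-\hat\tau)/n=-G^*(\tau)+O_p\big((n^{-1/2}+\kappa)^j\big).$$

Apply the mean value theorem to $F$ if $j\ge2$, and to $G$ if $j=1$. In both cases,
$$\big(\bar I+o_p(1)\big)(\hat\tau+\hat\Delta-\tau)=\zeta+O_p(\kappa^j)+o_p(n^{-1/2}).$$
The rate follows because (4) is a convex combination. If $\kappa^j=o(n^{-1/2})$, multiply by $n$ and sum over data sets. The leading term is a sum of independent, bounded, centered variables with total variance $n\sum_k\bar I_k$. Lindeberg's theorem gives the normal limit. ∎

### A.8 Proof of Proposition 1

By (1), it suffices to treat one data set. Put $z_i=\tilde Z_i^\top A^{-1}\sum_l\tilde Z_l\varepsilon_l$. The leverage bound gives $\sum_iz_i^2=O_p(d)$. With Hoeffding's inequality, it also gives $\max_i|z_i|=O_p(\sqrt{d\log n/n})=o_p(1)$.

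For a displacement $\delta$ from the true coefficients, write
$$e_i=\tilde Z_i^\top\delta,\qquad R_i=e_i\big(\sigma(\eta_i+e_i)-\sigma(\eta_i)\big)\ge c\min(e_i^2,|e_i|).$$
We have $\sum_ie_i\varepsilon_i=\sum_i\sigma'(\eta_i)e_iz_i$. When $\max_i|z_i|$ is small, $|e_iz_i|\le R_i/2+Cz_i^2$. The inner product of $\delta$ with the score at the displaced point is then
$$\sum_ie_i\varepsilon_i-\sum_iR_i\le-\tfrac12\sum_iR_i+C\sum_iz_i^2 .$$
This is negative for large $|\delta|$, so the maximizer exists. At the maximizer the left side is zero, so $\sum_iR_i=O_p(d)$.

The score equation now gives
$$\hat\tau-\tau=\sum_i(A^{-1}\tilde Z_i)_\tau\Big(\varepsilon_i+\big[\sigma'(\eta_i)e_i-\sigma(\eta_i+e_i)+\sigma(\eta_i)\big]\Big).$$
The terms involving $\varepsilon_i$ sum to $O_p(n^{-1/2})$. Each bracket has magnitude at most $C\min(e_i^2,|e_i|)\le CR_i$, so the remaining terms sum to $O_p(d/n)$. ∎
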